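\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\pD}{p^{\mathrm{D}}}
\newcommand{\PAP}{\mathcal{P}(\mathcal{G}^{\mathrm{AP}})}
\newcommand{\PCP}{\mathcal{P}(\mathcal{G}^{\mathrm{CP}})}

\title{Shave and Refill: A Short Proof of the Comparison Between Anytime and Coincident Peak Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Electricity providers discourage demand peaks by billing each consumer either for their own largest load (\emph{anytime peak pricing}, AP) or for their load when the whole system peaks (\emph{coincident peak pricing}, CP). Shah and Marden compared the two in a game whose demand rate exceeds the number of periods times the largest time-of-use rate. Their main theorem says that the equilibrium peak under CP is at most that under AP when the baseline load is deterministic, and that any ordering is possible when it is random. We give a short, self-contained proof. The deterministic part follows from one deviation, the same for both mechanisms, which shows that no consumer in equilibrium is billed for more than their average requirement per period. For the random part, one family of baseline loads produces all three orderings in every market with at least two periods. We also show that the closed form for the CP peak used in the original proof holds for positive time-of-use rates but can fail for zero rates, a case that our proof covers.
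\end{abstract}

\section{Introduction}

A power grid has to be built for its \emph{peak demand}, the largest load it carries at one time. Providers therefore add demand charges to their tariffs, so that consumers who can reschedule their consumption have a reason to keep the peak low. Under \emph{anytime peak pricing} (AP), the charge applies to the consumer's own maximum. Under \emph{coincident peak pricing} (CP), it applies to whatever the consumer draws in the period of greatest total load. The second rule makes bills interdependent, and it also makes them discontinuous, since a small change in one schedule can move the peak to another period.

Shah and Marden \cite[Theorem~2]{shah} showed that the ranking of these mechanisms depends on what consumers know. If the inflexible baseline load is known, the worst equilibrium peak under CP is no larger than under AP. If it is random, the peaks can be ordered in any way. Their proof of the first statement computes both peaks, in seven claims. For AP, it reduces the problem to water-filling schedules and optimizes the water level by a unimodality argument. For CP, it distinguishes whether or not the flexible load fits below the baseline peak, and constructs and bounds equilibria in each case.

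This paper proves their theorem (Theorem~\ref{thm:main} below) without computing the deterministic CP peak. Suppose that a consumer is billed for $d$ units more than their average requirement per period. Let them \emph{shave} $d$ units from every period, and then \emph{refill} any shortfall without raising a period above that average. The periods in which they still consume more than the average have all dropped by as much as the old peak period, so none of these becomes the new peak. The move is therefore profitable. Under AP, the same move shows that a flat schedule is optimal, and adding over consumers gives the comparison. The argument needs no ordering of the rates, no best-response calculation, and no case distinction on the baseline.

Strategic responses to peak charges have been studied in several other models; see, for example, \cite{philpott, baldick}. Chen, Sethuraman, and Xu \cite{chen} solve a two-period CP game with quadratic shifting costs, in one regime of which each agent equalizes their own demand across the periods. Zhang et al.\ \cite{zhang} study learning dynamics under CP, and discuss two-period examples in which a large baseline load fixes the peak period. The only earlier proof of the theorem that we know is the one in \cite{shah}, and we keep three of its ideas: excluding high peaks by a profitable deviation, building an equilibrium by dividing an aggregate schedule proportionally after a small tie-breaking perturbation, and using a randomly placed spike in the baseline to make consumers crowd into one period.

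Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes. \textbf{The Appendix contains complete proofs, which use no result from the works cited.}

\section{Electricity Market Model}\label{sec:model}

We use the model of \cite{shah}, in which two types of users share a horizon of $T$ periods.

\smallskip
\noindent\textbf{\emph{-- Flexible users:}} Each of $N$ \emph{Players} has a requirement $r_i > 0$ and selects an action from
\begin{equation*}
    \mathcal{A}_i \triangleq \Big\{ a_i \in \mathbb{R}_{\geq 0}^T \;\Big|\; \sum_t a_i^t \geq r_i \Big\}.
\end{equation*}
We call $(r_i/T, \dots, r_i/T)$ the \emph{flat} action. An action profile is written $a = (a_1, \dots, a_N)$, and $R \triangleq \sum_i r_i$.

\smallskip
\noindent\textbf{\emph{-- Inflexible users:}} These contribute a \emph{baseline load} $b = (b^1, \dots, b^T)$, drawn from a distribution $B$ of bounded support that the Players know. The baseline is \emph{deterministic} if $B$ is a point mass. We write $\bar{b}$ for the largest value of $b^t$ over all $t$ and all $b \in \mathrm{supp}(B)$.

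\smallskip
The \emph{load} in period $t$ is $b^t + \sum_i a_i^t$. Its maximum over $t$ is the \emph{peak demand} $P(a;b)$, and the earliest period attaining it is the \emph{coincident peak period} $\hat{t}$.\footnote{Proposition~\ref{prop:exists} and Theorem~\ref{thm:main} hold for any other choice among tied periods; see the end of the proof of Theorem~\ref{thm:main}(a).}

The tariff consists of time-of-use rates $p^t \geq 0$, the largest of which is $\bar{p}$, and a demand rate $\pD$. The standing assumption of \cite{shah}, and of this paper, is
\begin{equation}\label{eq:kappa}
    \kappa \triangleq \pD - T \bar{p} > 0.
\end{equation}
Under mechanism $\mathrm{M} \in \{\mathrm{AP}, \mathrm{CP}\}$, Player $i$ pays
\begin{equation*}
    J_i^{\mathrm{M}}(a;b) \triangleq p \cdot a_i + \pD m_i,
\end{equation*}
where the \emph{billed quantity} $m_i$ is as follows.

\smallskip
\noindent\textbf{\emph{-- Anytime peak pricing}} (AP): $m_i = \max_t a_i^t$.

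\smallskip
\noindent\textbf{\emph{-- Coincident peak pricing}} (CP): $m_i = a_i^{\hat{t}}$.

\smallskip
The resulting game is denoted $\mathcal{G}^{\mathrm{M}}$.

\begin{definition}
    A profile $a$ is an \emph{$\varepsilon$-Nash equilibrium} of $\mathcal{G}^{\mathrm{M}}$ if, for every Player $i$ and every $y \in \mathcal{A}_i$,
    \begin{equation*}
        \mathbb{E}_B \big[ J_i^{\mathrm{M}}(a;b) \big] \leq \mathbb{E}_B \big[ J_i^{\mathrm{M}}(y, a_{-i};b) \big] + \varepsilon.
    \end{equation*}
    The set of these profiles is $\mathcal{A}^{\mathrm{M}}(\varepsilon)$. An equilibrium with $\varepsilon = 0$ is called \emph{exact}.
\end{definition}

\begin{proposition}\label{prop:exists}
    Let $\varepsilon > 0$. The set $\mathcal{A}^{\mathrm{AP}}(\varepsilon)$ is nonempty for every $B$, and $\mathcal{A}^{\mathrm{CP}}(\varepsilon)$ is nonempty if the baseline is deterministic.
\end{proposition}

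The CP games with random baselines that we use will be shown directly to have exact equilibria. Thus the following definition applies to every game that we compare.

\begin{definition}
    The \emph{equilibrium peak demand} of $\mathcal{G}^{\mathrm{M}}$ is
    \begin{equation*}
        \mathcal{P}(\mathcal{G}^{\mathrm{M}}) \triangleq \lim_{\varepsilon \to 0^+} \; \sup_{a \in \mathcal{A}^{\mathrm{M}}(\varepsilon)} \; \sup_{b \in \mathrm{supp}(B)} P(a;b).
    \end{equation*}
\end{definition}

The limit exists because $\mathcal{A}^{\mathrm{M}}(\varepsilon)$ shrinks as $\varepsilon$ decreases.

\section{Peak Analysis}\label{sec:results}

We first state the comparison, and then discuss the exact value of the CP peak, which our proof bypasses.

\subsection{Anytime and Coincident Peak Pricing}

The following is \cite[Theorem~2]{shah}, with part (b) in a quantitative form.

\begin{theorem}\label{thm:main}
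    Fix any requirements $r_1, \dots, r_N > 0$, time-of-use rates $p^1, \dots, p^T \geq 0$, and demand rate $\pD$ satisfying \eqref{eq:kappa}.
    \begin{enumerate}
        \item[(a)] For every deterministic baseline load,
        \begin{equation*}
            \PCP \leq \PAP = \bar{b} + R/T.
        \end{equation*}
        \item[(b)] If $T \geq 2$, then for every $\gamma \in [0,R]$ there is a random baseline load, taking $T$ values, for which both games have exact equilibria and
        \begin{equation*}
            \PCP - \PAP = \gamma - R/T.
        \end{equation*}
        In particular, the difference can be negative ($\gamma = 0$), zero ($\gamma = R/T$), or positive ($\gamma = R$).
    \end{enumerate}
\end{theorem}

The condition $T \geq 2$ is necessary, since the two mechanisms coincide when there is one period.

The main obstacle in (a) is that a Player who leaves the peak period may move the peak. Take one Player with $b = (10,9,0)$ and $a_1 = (1,2,0)$. Transferring any amount from period $1$ to period $3$ raises the quantity billed under CP from $1$ to $2$. Shaving all periods at once avoids this problem. It shows that, in every $\varepsilon$-Nash equilibrium with a deterministic baseline,
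\begin{equation}\label{eq:individual}
    m_i \leq r_i/T + \varepsilon/\kappa \quad \text{for all } i.
\end{equation}
So the comparison holds Player by Player: up to $\varepsilon/\kappa$, nobody contributes more to the peak under CP than the flat action contributes under AP.

\smallskip
\noindent\textbf{Example 1: Deterministic Baseline.} Take $N = T = 2$, $r_1 = r_2 = 6$, and $b = (12,0)$, as in \cite{shah}, and let $p = (0,0)$. Under CP, the profile $a_1 = (3,3)$, $a_2 = (0,12)$ is an exact equilibrium. Indeed, $\hat{t} = 1$, so Player $2$ pays nothing. Player $1$ faces a load of $12$ from the other users in both periods, so any action $y$ is billed for $\max_t y^t \geq 3$. The peak is $15$, while $\PAP = 18$. Player $2$ consumes twice their requirement, yet \eqref{eq:individual} holds.

\smallskip
\noindent\textbf{Example 2: Random Baseline.} Take $N = 1$, $T = 2$, $r_1 = 2$, $p = (0,0)$, $\pD = 1$, and, for $\beta \in \{3,4,5\}$,
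\begin{equation*}
    b = \begin{cases}
        (5,0) & \text{with probability } 2/3, \\
        (0,\beta) & \text{with probability } 1/3.
    \end{cases}
\end{equation*}
Under CP, the Player is billed for at least their consumption in the period of the spike. An action $y$ thus costs at least $(2y^1 + y^2)/3 \geq 2/3$ in expectation. The action $(0,2)$ costs exactly $2/3$, and the bound forces nearly optimal actions to be close to it. Hence $\PCP = \beta + 2 \in \{5,6,7\}$, while the flat action gives $\PAP = 6$. This already exhibits the three orderings; the proof of (b) extends the example to every market with $T \geq 2$.

\subsection{The Exact Coincident Peak}

The proof of (a) in \cite{shah} passes through the formula
\begin{equation}\label{eq:closed}
    \PCP = \max \Big( \bar{b}, \; \frac{1}{T} \Big( R + \sum_t b^t \Big) \Big).
\end{equation}
In Example 1, the right side is $12$ and the left side is at least $15$. The formula therefore does not hold for all the rates that the theorem allows. The cause is free overconsumption, and once this is excluded, shaving recovers the formula too.

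\begin{proposition}\label{prop:closed}
    If the baseline is deterministic and $p^t > 0$ for every $t$, then \eqref{eq:closed} holds.
\end{proposition}

Proposition~\ref{prop:closed} plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

When the baseline is known and the demand rate satisfies \eqref{eq:kappa}, a consumer billed for more than their average requirement gains by shaving and refilling. This one fact gives the deterministic comparison of Shah and Marden. The deviation depends on knowing the billed quantity, and hence on knowing the baseline; with a random baseline and at least two periods, either mechanism can have the lower peak. We have not treated the progressive mechanism of \cite{shah}, or the existence of CP equilibria for arbitrary distributions. Neither is needed for the comparison.

\appendix

To \emph{shave} $d \geq 0$ from an entry $x^t$ is to replace it by $\max(x^t - d, 0)$. We write $e_t$ for the $t$-th unit vector.

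\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{claim}\label{claim:shave}
    Fix either mechanism, a baseline $b$, and a profile $a$. If $m_i = r_i/T + d$ with $d \geq 0$, then Player $i$ has an action $y$ that is billed for at most $r_i/T$ and lowers their cost by at least $\kappa d$.
\end{claim}

\begin{proof}
    Put $u = r_i/T$. Shave $d$ from every entry of $a_i$. If the total is now below $r_i$, raise entries that are below $u$, none beyond $u$, until the total is $r_i$; this is possible because $Tu = r_i$. Call the result $y$. At most $Td$ units were removed, so at most $Td$ were added, and the time-of-use cost rose by at most $T\bar{p}d$. It remains to show that $y$ is billed for at most $u$, since then the demand charge falls by at least $\pD d$.

    Under AP, no entry of $y$ exceeds $u$. Under CP, let $\hat{t}$ be the peak period of $a$. Then $y^{\hat{t}} = u$, so the load in $\hat{t}$ fell by exactly $d$. An entry $y^t > u$ was neither cut off at zero nor refilled, so the load in such a period $t$ also fell by exactly $d$. Thus $t$ still loses to $\hat{t}$, and it is not the new peak period.
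\end{proof}

The claim gives \eqref{eq:individual} in every $\varepsilon$-Nash equilibrium, under CP when $b$ is deterministic, and under AP for any $B$, because AP costs do not involve $b$. In both cases $a_i^{\hat{t}} \leq m_i$, so
\begin{equation}\label{eq:upper}
    P(a;b) = b^{\hat{t}} + \sum_i a_i^{\hat{t}} \leq \bar{b} + \frac{R}{T} + \frac{N\varepsilon}{\kappa}.
\end{equation}
Under AP, every action is billed for at least $r_i/T$, with equality only for the flat action. By the claim, the flat action is optimal. The flat profile is therefore an exact equilibrium, and its worst-case peak is $\bar{b} + R/T$. Letting $\varepsilon \to 0^+$ in \eqref{eq:upper} now gives
\begin{equation}\label{eq:ap}
    \PAP = \bar{b} + R/T \quad \text{for every } B,
\end{equation}
and $\PCP \leq \bar{b} + R/T$ for deterministic $b$. \hfill $\square$

\smallskip
\noindent\emph{Other tie-breaking rules.} Under CP, add $\eta > 0$ to $y^{\hat{t}}$. Then $\hat{t}$ has strictly more load than every other period with $y^t > u$, so the billed quantity is at most $u + \eta$ and the saving is at least $\kappa d - (\bar{p} + \pD)\eta$. Letting $\eta \to 0^+$ gives \eqref{eq:individual} again. The next two proofs do not use the tie-breaking rule.

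\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $k$ be a period with the lowest time-of-use rate, and let $\pi$ be a probability vector with $0 < \pi^k < \pi^t$ for all $t \neq k$. Then $q \triangleq p + \pD \pi$ satisfies $0 < q^k < q^t$ for $t \neq k$. Choose
\begin{equation*}
    K = \frac{(\bar{p} + \pD) R + N}{\pD \pi^k}, \qquad H > K + 2R.
\end{equation*}
Draw a period $\tau$ from $\pi$, and let the baseline be a spike at $\tau$:
\begin{equation*}
    b = \begin{cases}
        H e_\tau & \text{if } \tau \neq k, \\
        (H - R + \gamma) e_k & \text{if } \tau = k.
    \end{cases}
\end{equation*}
Every spike exceeds $K + R$, and $\PAP = H + R/T$ by \eqref{eq:ap}. The profile $a^*$ with $a_i^* = r_i e_k$ has worst-case peak $H + \gamma$. Since $P$ is continuous, it suffices to show that, under CP, $a^*$ is an exact equilibrium and the $\varepsilon$-Nash equilibria converge to it uniformly as $\varepsilon \to 0^+$.

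Against $a_{-i}^*$, the load of the other users is largest in period $\tau$, so any action $y$ is billed for at least $y^\tau$. Its expected cost is thus at least $q \cdot y \geq q^k r_i$, which is the expected cost of $a_i^*$. So $a^*$ is an exact equilibrium.

Now let $a \in \mathcal{A}^{\mathrm{CP}}(\varepsilon)$ with $\varepsilon \leq 1$, and let $t$ maximize $\sum_i a_i^t$. When $\tau = t$, the peak is at $t$, so the Players' expected costs total at least $\pD \pi^k \sum_i a_i^t$. They total at most $(\bar{p} + \pD) R + N$, because $a_i^*$ never costs more than $(\bar{p} + \pD) r_i$. Hence the flexible load is at most $K$ in every period. It follows that $\hat{t} = \tau$, both at $a$ and after any one Player $i$ switches to $a_i^*$. The equilibrium condition for that switch is $q \cdot a_i \leq q^k r_i + \varepsilon$, that is,
\begin{equation*}
    q^k \Big( \sum_t a_i^t - r_i \Big) + \sum_{t \neq k} (q^t - q^k) a_i^t \leq \varepsilon.
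\end{equation*}
Each term is nonnegative and has a positive coefficient, so $a_i = a_i^* + O(\varepsilon)$, with a constant depending only on $q$. \hfill $\square$

\subsection{Proof of Proposition~\ref{prop:exists}}

Under AP, the flat profile was shown above to be an exact equilibrium. Under CP, we minimize a single function of the aggregate schedule, in the spirit of potential games \cite{monderer}. Fix a period $s$ with $b^s = \bar{b}$. On the set of $x \in \mathbb{R}_{\geq 0}^T$ with $\sum_t x^t \geq R$, define
\begin{equation*}
    Q(x) = \max_t \, (b^t + x^t), \quad F(x) = p \cdot x + \pD \big( Q(x) - b^s \big).
\end{equation*}
The function $F$ is continuous and tends to infinity with $\|x\|$, so it has a minimizer $w$. Write $Q(w) = b^s + w^s + Td$, where $d \geq 0$. Shave $d$ from each period other than $s$, and add $(T-1)d$ to period $s$. The result is feasible, and every load is at most $Q(w) - d$, since $b^t \leq b^s \leq Q(w) - d$. So $F$ falls by at least $\kappa d$, which forces $d = 0$.

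Let $x = w + \varepsilon e_s / (p^s + \pD)$. Then $s$ is the unique peak period of $b + x$, and
\begin{equation*}
    F(x) = p \cdot x + \pD x^s = \min F + \varepsilon.
\end{equation*}
Give each Player the action $a_i = \theta_i x$, where $\theta_i = r_i/R$; it costs $\theta_i F(x)$. Suppose that Player $i$ deviates to $y$, and let $t$ be the new peak period. The aggregate $z = y + (1 - \theta_i) x$ is feasible, and
\begin{align*}
    Q(z) &= y^t + \theta_i b^t + (1 - \theta_i)(b^t + x^t) \\
    &\leq y^t + b^s + (1 - \theta_i) x^s.
\end{align*}
Therefore
\begin{equation*}
    J_i^{\mathrm{CP}}(y, a_{-i}; b) \geq F(z) - (1 - \theta_i) F(x) \geq \theta_i F(x) - \varepsilon,
\end{equation*}
and $a$ is an $\varepsilon$-Nash equilibrium. \hfill $\square$

\subsection{Proof of Proposition~\ref{prop:closed}}

Let $L$ be the right side of \eqref{eq:closed}, and let $\rho = \min_t p^t > 0$. Every profile has peak at least $L$. By Proposition~\ref{prop:exists}, it suffices to show that the peak $P$ of any $a \in \mathcal{A}^{\mathrm{CP}}(\varepsilon)$ is at most $L + O(\varepsilon)$. Let $\hat{t}$ be the peak period of $a$.

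Suppose that Player $i$ consumes $r_i + T c_i$ in total. Shaving $c_i$ from every period is feasible and saves at least $\rho c_i$ in time-of-use cost. The load falls by at most $c_i$ in $\hat{t}$, and by exactly $c_i$ wherever the Player still consumes. So the new peak period is either $\hat{t}$ or one in which the Player consumes nothing, and the demand charge does not rise. Hence $c_i \leq \varepsilon/\rho$. By averaging, some period $s$ has load at most $L + N\varepsilon/\rho$.

Write $P = L + N\varepsilon/\rho + (N + T) d$, and suppose $d > 0$. Then $s \neq \hat{t}$. Since $P - \bar{b} \geq Nd$, some Player consumes at least $d$ in period $\hat{t}$. Let this Player shave $d$ from each period other than $s$ and add $(T-1)d$ to period $s$. The load in $\hat{t}$ becomes $P - d$, and the load in $s$ stays below that. As before, the new peak period is either $\hat{t}$ or one in which the Player consumes nothing. The billed quantity falls by at least $d$, and the cost by at least $\kappa d$. Thus $d \leq \varepsilon/\kappa$, and
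\begin{equation*}
    P \leq L + N\varepsilon/\rho + (N + T)\varepsilon/\kappa.
\end{equation*}
This bound is immediate if $d \leq 0$, so the proof is complete. \hfill $\square$

\end{document}
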